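# Null limits and sharp subset thresholds for expectile-based multiple detection influence measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple detection procedures for high dimensional regression compare the smallest and largest influence of an observation, over $m$ random subsets, with a null distribution. For the procedure asymMIP, which uses $q$ expectile levels, Barry et al. (2021) state the limits $\chi^2(1)$ and $\chi^2(q)$, uniformly in $m$, under a Gaussian linear model. We determine the null limits for every growth rate of $m$, with no regression model, no normality, and no relation between the sample size $n$ and the dimension $p$. The limits are explicit functions of a single response value, and the $\chi^2(q)$ limit is incorrect as soon as one level differs from $1/2$. For Gaussian data we find two sharp thresholds. The limit of the Max statistic is unaffected by $m$ exactly when $\log m=o(n)$. The corrected Bonferroni cutoff has its nominal error exactly when $\log m=o(n/\log^2 n)$, and at that boundary the number of false detections has an explicit Poisson limit. The $\chi^2(q)$ cutoff instead flags $n^{1-o(1)}$ observations of a clean sample.

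## 1 Introduction

Large imaging and genomic studies usually contain some faulty records, and a few of them can change the fitted model. A diagnostic that removes such records needs a cutoff, and the cutoff comes from the behaviour of the diagnostic on clean data. If that behaviour is misjudged, good observations are discarded.

Classical deletion diagnostics (Belsley et al., 1980) rely on least squares and are unavailable when $p>n$. Zhao et al. (2013) measured instead how one deletion changes the marginal correlations, and obtained a $\chi^2(1)$ limit for Gaussian data. Their measure is called HIM. Barry et al. (2020) centred the correlations at expectiles and summed over $q$ levels, which gives asymHIM.

Deleting one observation at a time is vulnerable to *masking* and *swamping*. Zhao et al. (2019) therefore took the minimum and maximum of HIM over $m$ random subsets (MIP). They standardize the data once and show that both extremes tend to $\chi^2(1)$ for any $m$. The arXiv version of their theorem assumes normality and $(\log p)(\log n)\log(np)=o(\sqrt n)$. Barry et al. (2021) combined the two constructions in asymMIP. Their Theorem 1 states that the Min and Max statistics tend to $\chi^2(1)$ and $\chi^2(q)$, uniformly over $m$ and over the subsets.

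More recent distribution theory concerns other diagnostics: influence on model selection (Zhang et al., 2024), most influential sets in least squares (Konrad and Kuschnig, 2025), and high dimensional M-estimation (Cui, 2026). To our knowledge, the Min and Max statistics have only been studied for one observation at a time. That does not justify the Bonferroni cutoffs used in practice, which lie at tail probabilities of order $1/n$.

In this paper we correct and extend the theorem of Barry et al. (2021). We first approximate the influence of an observation simultaneously over all subsets (Theorem 1). We deduce the limits of the two statistics for every growth rate of $m$ (Theorem 2), and show that neither the stated laws nor the stated uniformity holds in general (Corollary 1). We then find the limit law of the number of false detections among all $n$ observations (Theorem 3). Two further results cover arbitrarily dependent predictors and data standardized once. The second frees the theorem of Zhao et al. (2019), for moment estimators, from normality and from the growth condition on $p$.

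Section 2 defines the measures and ends with the conditions and results. Section 3 evaluates the corrected cutoffs, and Sections 4 and 5 discuss the findings. All proofs are in the Supplement.

## 2 Models and Methods

We recall expectiles and the asymmetric influence measure, introducing along the way the functions that appear in the limits.

**Notation.** For a law $\nu$ on $\mathbb R$, we write $\nu(f)=\int f\,d\nu$, and $\mu(\nu)$ and $\sigma(\nu)$ for its mean and standard deviation. The Kolmogorov distance is $d_K$. The variable $Z$ is standard normal and $L=\log n$. Limits are taken as $n\to\infty$, with $p$ and $m$ depending on $n$. The levels $\tau_1,\dots,\tau_q\in(0,1)$ are fixed.

### 2.1 Expectile

Let $\psi_\tau(t)=|\tau-\mathbb 1(t\le0)|$ and $\ell_\tau(t)=t\psi_\tau(t)$. The expectile $\mu_\tau(\nu)$ is the root $t$ of $\int\ell_\tau(y-t)\,d\nu(y)=0$. Put
$$
v=\frac{y-\mu(\nu)}{\sigma(\nu)},\qquad a_\tau(\nu)=\frac{\mu_\tau(\nu)-\mu(\nu)}{\sigma(\nu)},\qquad w_\tau(\nu)=\tau+(1-2\tau)\,\nu(-\infty,\mu_\tau(\nu)],
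$$
$$
h_\tau(y;\nu)=\frac{\ell_\tau(y-\mu_\tau(\nu))}{\sigma(\nu)w_\tau(\nu)}-v-\frac{a_\tau(\nu)}2(v^2-1).
$$
The function $h_\tau$ is the influence function of $a_\tau$ in the sense of Hampel (1974). Its first term is the usual linearization of an expectile (Newey and Powell, 1987; Holzmann and Klar, 2016). Both $a_{1/2}$ and $h_{1/2}$ vanish.

### 2.2 Asymmetric influence measure

A clean sample consists of independent, identically distributed pairs $(\boldsymbol x_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$. The statistics below are invariant under changes of location and scale. We therefore work with the variables $X_{ij}$ and $Y_i$ standardized to population mean 0 and variance 1. Their laws are denoted by $F$ and $\nu_0$.

For an index set $A$, let $\nu_A$ be the empirical law of $(Y_i)_{i\in A}$. Let $\hat\mu_j$ and $\hat\mu$ be the empirical $\tau$-expectiles of column $j$ and of the response on $A$. The asymmetric correlation is
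$$
\hat\rho_{\tau j}(A)=\frac{\sum_{i\in A}(X_{ij}-\hat\mu_j)(Y_i-\hat\mu)}{\{\sum_{i\in A}(X_{ij}-\hat\mu_j)^2\sum_{i\in A}(Y_i-\hat\mu)^2\}^{1/2}}.
$$
For $|A|=s$ and $k\notin A$, the scaled influence of observation $k$ is
$$
T_\tau(k,A)=\frac1p\sum_{j=1}^p\Delta_j^2,\qquad \Delta_j=(s+1)\{\hat\rho_{\tau j}(A\cup\{k\})-\hat\rho_{\tau j}(A)\}.
$$
This is $n_{sub}^2\mathcal D_{\tau rk}$ in Barry et al. (2021), with $s=n_k$ and $A=A_r$.

With $e=a_\tau(F)$ and $a=a_\tau(\nu)$, define
$$
I_\tau(x,y;\nu,\rho)=\frac{xv-\frac\rho2(x^2+v^2)+\frac{a-\rho e}{1+e^2}\,h_\tau(x;F)+\frac{e-\rho a}{1+a^2}\,h_\tau(y;\nu)}{\sqrt{(1+e^2)(1+a^2)}},
\tag{1}
$$
$$
G_\tau(y;\nu)=\int I_\tau(x,y;\nu,0)^2\,dF(x),\qquad g_\tau(y)=G_\tau(y;\nu_0).
\tag{2}
$$
We also write $G_+=\sum_lG_{\tau_l}$ and $G_-=\min_lG_{\tau_l}$, and set $g_\pm=G_\pm(\cdot\,;\nu_0)$. At the central level, $G_{1/2}=v^2$ and $g_{1/2}(y)=y^2$.

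### 2.3 Multiple influential points detection procedure

For each $k$, draw $A_1,\dots,A_m$ independently and uniformly from the subsets of $\{1,\dots,n\}\setminus\{k\}$ of size $s$, independently of the data. The statistics $\mathrm{asym}T_{\min,k,m}$ and $\mathrm{asym}T_{\max,k,m}$ of the Min and Max steps are
$$
T_{\min,k}=\min_{r\le m}\min_{l\le q}T_{\tau_l}(k,A_r),\qquad T_{\max,k}=\max_{r\le m}\sum_{l=1}^qT_{\tau_l}(k,A_r).
$$
We use the following conditions.

**D1.** The standardized predictors have a common law $F$ with finite fourth moment. The laws $F$ and $\nu_0$ have no atoms and do not depend on $n$.

**D2.** $\delta_n:=p^{-1}\{\sum_{j,j'}(R^*_{jj'})^2\}^{1/2}\to0$, where $R^*_{jj'}$ is the maximal correlation, that is, the supremum of the correlations between functions of $X_{1j}$ and functions of $X_{1j'}$.

**D3.** $s/n\to\gamma\in(0,1]$.

**G.** The vector $\boldsymbol x_1$ is multivariate normal, $y_1$ is normal, and $\delta_n(\log n)^8\to0$.

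None of these conditions restricts how the response depends on the predictors. The fourth moment in D1 is what makes (2) finite. For normal predictors with correlation matrix $\boldsymbol R$, one has $R^*_{jj'}=|R_{jj'}|$ (Gebelein, 1941), so $\delta_n^2=\operatorname{tr}(\boldsymbol R^2)/p^2$. Thus D2 is weaker than the customary condition $\operatorname{tr}(\boldsymbol R^2)=O(p^c)$ with $c<2$. In a Gaussian linear model with $p>n$, that condition also gives G. Condition G implies D1 and D2, and is used only for statements about all $k$ at once.

**Theorem 1.** *Fix $\tau\in(0,1)$, and let $A$ range over all subsets of size $s$ that do not contain $k$.*

*(a) Under D1–D3, for each $k$,*
$$
\max_A\,|T_\tau(k,A)-G_\tau(Y_k;\nu_A)|\to0\quad\text{in probability.}
$$

*(b) Under G and D3, the same holds for the maximum over both $k$ and $A$.*

A subset therefore acts only through the empirical law of its responses. To describe the laws reached by $m$ random subsets when $\gamma<1$, put
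$$
\mathrm{kl}(u)=u\log\frac u\gamma+(1-u)\log\frac{1-u}{1-\gamma},
$$
$$
\mathcal N_\kappa=\Big\{\nu:\ d\nu=\frac u\gamma\,d\nu_0,\ \ 0\le u\le1,\ \ \nu_0(u)=\gamma,\ \ \nu_0(\mathrm{kl}(u))\le\kappa\Big\}.
$$
The last constraint involves the rate function for sampling without replacement (Dembo and Zeitouni, 1996). Note that $\mathcal N_0=\{\nu_0\}$.

**Theorem 2.** *Assume D1–D3 with $\gamma<1$, and let $(\log m)/n\to\kappa\in[0,\infty]$. For each $k$,*
$$
T_{\min,k}=\inf_{\nu\in\mathcal N_\kappa}G_-(Y_k;\nu)+o_P(1),\qquad T_{\max,k}=\sup_{\nu\in\mathcal N_\kappa}G_+(Y_k;\nu)+o_P(1).
$$
*In particular, if $\log m=o(n)$, then*
$$
(T_{\min,k},T_{\max,k})\to_d(g_-(Y),g_+(Y)),\qquad Y\sim\nu_0.
$$
*This last statement holds for any family of $m$ subsets of size $s$ chosen independently of the data, and also for $\gamma=1$.*

The choice $s=n-1$, $m=1$ gives the null limit of asymHIM.

**Corollary 1.** *In Theorem 2, let $F=\nu_0=N(0,1)$ and $\gamma<1$. With $e=\mu_\tau(\nu_0)$ and $h=h_\tau(\cdot\,;\nu_0)$,*
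$$
g_\tau(z)=\frac{z^2}{(1+e^2)^2}+\frac{e^2\{h(z)^2+\mathbb E h(Z)^2\}}{(1+e^2)^4}.
\tag{3}
$$

*(i) If some level differs from $1/2$, the limit of $T_{\max,k}$ is bounded away from zero for every $\kappa$. It is not a chi-square law.*

*(ii) For the levels $(0.25,0.5,0.75)$, the limit of $T_{\min,k}$ is stochastically strictly smaller than $\chi^2(1)$ for every $\kappa$.*

*(iii) For any levels, $T_{\max,k}\to_d g_+(Z)$ if and only if $\kappa=0$.*

The corollary applies to designs allowed by Barry et al. (2021). Their condition C2 bounds the spectrum of the asymmetric covariance matrix. It cannot hold for unit variances and $\tau\ne1/2$, because that matrix is then $\boldsymbol R+e^2\boldsymbol 1\boldsymbol 1^{\mathsf T}$. It does hold for independent normal predictors with variances $j^{-2}$, and rescaling leaves the statistics unchanged. With a fixed sparse coefficient vector, their C1 and C3 hold as well. Their C4, taken over the levels in use, is then a routine concentration bound for normal samples.

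We now test all $n$ observations, under G. Fix $\alpha\in(0,1)$, let $t_n^\pm$ be the upper $\alpha/n$ quantile of $g_\pm(Z)$, and count the false detections:
$$
N_+=\#\{k:T_{\max,k}>t_n^+\},\qquad N_-=\#\{k:T_{\min,k}>t_n^-\}.
$$
Write $e_l,h_l$ for $e,h$ at level $\tau_l$, and set
$$
\varphi(y)=1-y^2+\sum_{l:\,\tau_l\ne1/2}\pi_l\,\frac{1-2e_l^2}{e_l(1+e_l^2)}\,h_l(y),\qquad \varsigma^2=\operatorname{Var}\varphi(Z).
\tag{4}
$$
The weights $\pi_l$ are proportional to $e_l^4/(1+e_l^2)^4$ and add up to one. The sum is empty if every level is $1/2$. We always have $\varsigma^2\ge2$.

**Theorem 3.** *Assume G and D3 with $\gamma<1$. Suppose that*
$$
\frac{(\log m)(\log n)^2}{n}\to\lambda\in[0,\infty],\qquad\text{and put}\quad\Lambda=\sqrt{\frac{2\lambda(1-\gamma)}{\gamma}}.
$$

*(a) If $\lambda<\infty$, then $N_+\to_d\mathrm{Poisson}(\alpha\exp(\varsigma\Lambda))$. If $\lambda=\infty$, then $N_+\to\infty$ in probability.*

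*(b) If one of the levels is $1/2$, then $N_-\to_d\mathrm{Poisson}(\alpha\exp(-\sqrt2\,\Lambda))$, where the mean is zero for $\lambda=\infty$.*

*(c) If some level differs from $1/2$, then for any $m\ge1$ the number of $k$ for which $T_{\max,k}$ exceeds the upper $\alpha/n$ quantile of $\chi^2(q)$ is $n^{1-o_P(1)}$.*

Hence the family-wise error of the corrected Max test tends to the nominal value $1-\exp(-\alpha)$ if and only if $\lambda=0$.

We finish with two variants. The first drops D2 and allows any $p\ge1$.

**Proposition 1.** *Assume D1, D3 and $\log m=o(n)$, and let $\rho_j=\mathbb E X_{1j}Y_1$. For each $k$ and $\tau$,*
$$
\max_{r\le m}\Big|T_\tau(k,A_r)-\frac1p\sum_{j=1}^pI_\tau(X_{kj},Y_k;\nu_0,\rho_j)^2\Big|\to0\quad\text{in probability.}
$$

In the second variant, each variable is centred at its full-sample expectile and scaled to have mean square one. The correlation $\hat\rho_{\tau j}(A)$ is then the average over $A$ of the products of these standardized values.

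**Proposition 2.** *For this variant, Theorems 1(a) and 2 hold with $G_\tau$ replaced by*
$$
G^\circ_\tau(y;\nu)=\frac{(y-a)^2+e^2(y-\mu(\nu))^2}{(1+e^2)(1+a^2)},\qquad e=a_\tau(F),\quad a=a_\tau(\nu_0).
$$

Since $G^\circ_{1/2}(y;\nu)=y^2$ for every $\nu$, a normal response gives the $\chi^2(1)$ limit of Zhao et al. (2019) for every $m$, now under D1–D3 alone. For normal data and $\tau\ne1/2$ we have $G_\tau^\circ(y;\nu_0)\ge e^4/(1+e^2)^3>0$. So the $\chi^2(q)$ limit fails under this reading of the statistic too.

## 3 Numerical illustration

Take normal data and the levels $(0.25,0.5,0.75)$ recommended by Barry et al. (2020). At $\tau=3/4$, the expectile solves $2\mathbb E(Z-e)_+=e$. This gives $e\approx0.436$, $w_\tau\approx0.416$ and
$$
\mathbb Eh(Z)^2=\mathbb E\ell_\tau(Z-e)^2/w_\tau^2-1-e^2/2\approx0.019.
$$
Thus $g_{3/4}(z)=g_{1/4}(-z)\approx0.706z^2+0.095\{h(z)^2+0.019\}$. Since $h(1)\approx0.017$, we get $g_{3/4}(1)\approx0.71$.

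For moderate $z$, $g_+(z)$ is close to $2.41z^2$. The three levels behave like nearly proportional copies of one $\chi^2(1)$ variable, whereas a $\chi^2(3)$ limit would correspond to independent copies. Table 1 shows the effect. Its entries are evaluations of (3), and no simulation is involved.

**Table 1.** Cutoffs for the Max statistic when $\log m=o(n)$.

| Nominal level | $\chi^2(3)$ cutoff | Its limiting size | Corrected cutoff |
|---|---|---|---|
| 0.05 | 7.81 | 0.072 | 9.27 |
| 0.01 | 11.34 | 0.030 | 16.02 |
| 0.05/250 | 19.66 | 0.0044 | 33.63 |

A very large $m$ changes the limit even for the single level $1/2$. Take $\gamma=1/2$ and $\kappa\ge\log2$, so that the entropy constraint is inactive. The means of the laws in $\mathcal N_\kappa$ then fill $[-\sqrt{2/\pi},\sqrt{2/\pi}]$. The limit of $T_{\min,k}$ therefore has an atom at zero, of mass about $0.575$.

## 4 Discussion

Barry et al. (2021) observed too many false positives on clean data and proposed lowering the level of the Max step. The miscalibration found here acts in that direction, and Theorem 3 supplies replacement cutoffs that need no resampling. Under its assumptions with $\lambda=0$, let the two steps use $t_n^-$ and $t_n^+$ at levels $\alpha_1$ and $\alpha_2$. If the Min step removes nothing, the Max step runs on the full sample. The probability that a pass removes anything from a clean sample is therefore asymptotically at most $\alpha_1+\alpha_2$.

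Our results have limits. They concern clean samples and subsets whose size is proportional to $n$. The tail result needs normality, and we do not claim that the power 8 in Condition G is optimal. For strongly correlated predictors, such as cortical thickness measurements, Proposition 1 gives the leading term, but its law depends on the joint distribution and Table 1 should not be used.

## 5 Conclusion

We derived the null limits of the expectile-based Min and Max statistics for any number of subsets, under moment and weak dependence conditions. These limits replace the chi-square laws stated earlier. For Gaussian data, the number of subsets begins to affect the limit law at $\log m\asymp n$ and the family-wise error at $\log m\asymp n/\log^2n$. Below the second threshold, the corrected cutoffs give an asymptotically valid Bonferroni procedure.

## Supplement: proofs

### S1 Preliminaries

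Constants $c,C>0$ depend only on $F$, $\nu_0$, $\gamma$ and the levels. We take $n$ large, so that $s\ge\gamma n/2$. We drop $\tau$ where possible and put $\tau_*=\min(\tau,1-\tau)$.

Since $\ell'=\psi$ almost everywhere, every law $P$ with finite mean satisfies
$$
\int\ell(z-t)\,dP(z)=(\mu_\tau(P)-t)\,\bar w.
\tag{S1}
$$
Here $\bar w\in[\tau_*,1]$ is the average of $\tau+(1-2\tau)P(-\infty,t']$ over $t'$ between $t$ and $\mu_\tau(P)$.

Let $Q(b)=b+\sup_t\max\{F[t,t+b],\nu_0[t,t+b]\}$. Then $Q(b)\to0$ as $b\to0$, and $Q(Kb)\le(K+1)Q(b)$. For normal laws, $Q(b)\le2b$.

Call a column, or the response, *regular* if its full-sample empirical law is within $n^{-1/3}$ of its true law on every interval. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990), this fails with probability at most $2\exp(-n^{1/3}/2)$. The fraction $\zeta'$ of irregular columns therefore satisfies $n^2\zeta'=O_P(n^{-1})$. Let $E_n$ be the event that the response is regular and $\sum_iY_i^2\le2n$. Then $\mathbb P(E_n)\to1$.

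Let $P$ be the empirical law of a regular variable on any set of at least $s$ indices. For all intervals $J$, of length $|J|$, and all real $t$,
$$
P(J)\le\tfrac2\gamma\{Q(|J|)+n^{-1/3}\},\qquad\sigma(P)\ge c,\qquad\frac{|t-\mu(P)|}{\sigma(P)}\le C(1+|t|).
\tag{S2}
$$
The first bound holds because $P$ is at most $2/\gamma$ times the full empirical law. It shows that intervals of some fixed length have mass at most $1/2$, which gives the second. The same domination gives $P[-K,K]\ge1/2$ for a fixed $K$. Hence $|\mu(P)|\le K+\sqrt2\,\sigma(P)$, which gives the third.

The function $I$ depends on $\nu$ only through $\vartheta(\nu)=(\mu,\sigma,\mu_\tau,w_\tau)(\nu)$. On $E_n$, by (S1) and (S2), all the $\vartheta(\nu_A)$ lie in a fixed compact box on which $\sigma\ge c$ and $w_\tau\ge\tau_*$. The same holds for $\vartheta(\nu)$ with $\nu\in\mathcal N_\infty$, because $\nu\le\nu_0/\gamma$. On this box, for $|\rho|\le1$,
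$$
|I|\ \text{ and the Lipschitz constant of }I\text{ in }\vartheta\text{ are at most }C(1+x^2+y^2).
\tag{S3}
$$

### S2 One column

Put $B=(2+|e|+1/\tau_*)/\tau_*$. Let $\mathcal F_b$ consist of the five functions
$$
x,\qquad x^2-1,\qquad\ell(x-e),\qquad\mathbb 1(x\le e\pm Bb)-F(-\infty,e\pm Bb],
$$
all of which are centred under $F$. Given numbers $\rho_j\in[-1,1]$, call column $j$ *good for $A$* if
$$
\Big|\frac1s\sum_{i\in A}f(X_{ij})\Big|\le b\ \text{ for all }f\in\mathcal F_b,\qquad\Big|\frac1s\sum_{i\in A}X_{ij}Y_i-\rho_j\sigma(\nu_A)\Big|\le b.
$$
Write $I_j=I(X_{kj},Y_k;\nu_A,\rho_j)$ and $W_j=1+X_{kj}^2+Y_k^2$.

**Lemma 1.** *There is a constant $b_0\in(0,1)$ such that, on $E_n$, the following hold for every $k$, every $A$ and every regular column $j$.*

*(i) $|\Delta_j|\le CW_j$.*

*(ii) If $n^{-1/3}\le b\le b_0$, $W_j\le bs$, and $j$ is good for $A$, then $|\Delta_j-I_j|\le CQ(b)W_j$.*

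*Proof.* Write $(x,y)=(X_{kj},Y_k)$ and $W=W_j$. Let $\theta\in\mathbb R^7$ list the averages over $A$ of $X_{ij}$, $Y_i$, $X_{ij}^2$, $Y_i^2$ and $X_{ij}Y_i$, followed by the expectiles on $A$ of the column and of the response. Let $\theta^+$ be the same vector for $A\cup\{k\}$. Expanding around the means gives $\hat\rho_{\tau j}(A)=\Psi(\theta)$, where
$$
\Psi=\frac{\bar\rho+a_1a_2}{\sqrt{(1+a_1^2)(1+a_2^2)}},\qquad\bar\rho=\frac{\theta_5-\theta_1\theta_2}{\sigma_1\sigma_2},\qquad a_i=\frac{\theta_{5+i}-\theta_i}{\sigma_i},\qquad\sigma_i^2=\theta_{2+i}-\theta_i^2.
$$
The function $\Psi$ is smooth where $\sigma_1,\sigma_2>0$. Apply (S1) to the empirical laws on $A\cup\{k\}$, with $t=\theta_6$ and $t=\theta_7$. This gives the exact formula
$$
\xi:=(s+1)(\theta^+-\theta)=\Big(x-\theta_1,\ y-\theta_2,\ x^2-\theta_3,\ y^2-\theta_4,\ xy-\theta_5,\ \frac{\ell(x-\theta_6)}{\bar w_1},\ \frac{\ell(y-\theta_7)}{\bar w_2}\Big).
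\tag{S4}
$$

(i) Rescale both variables to have mean 0 and variance 1 on $A$, which does not change $\Delta_j$. Then $\theta=(0,0,1,1,\bar\rho,a_1,a_2)$ with $|\bar\rho|\le1$ and $|a_i|\le1/\tau_*$. By (S2) and (S4), $\|\xi\|\le CW$ in the new coordinates. If $\|\theta^+-\theta\|\le1/4$, then $\nabla\Psi$ is bounded on the segment from $\theta$ to $\theta^+$, and $|\Delta_j|\le CW$. Otherwise $s+1\le4\|\xi\|$, and $|\Delta_j|\le2(s+1)\le CW$.

(ii) In the original coordinates, set
$$
\theta^\circ=\big(0,\ \mu(\nu_A),\ 1,\ \nu_A(y^2),\ \rho_j\sigma(\nu_A),\ e,\ \mu_\tau(\nu_A)\big).
$$
This point lies in a fixed compact subset of the domain of $\Psi$. Goodness and (S1) give $|\theta_6-e|\le b/\tau_*$, and so $\|\theta-\theta^\circ\|\le Cb$. By (S4), $\|\xi\|\le CW$. Since $W\le bs$, it follows that $\|\theta^+-\theta\|\le Cb$. More precisely, $|\theta_6^+-\theta_6|\le(1+|e|+1/\tau_*)b/\tau_*$, so both $\theta_6$ and $\theta_6^+$ lie in $[e-Bb,e+Bb]$.

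On that interval, the empirical distribution function of the column on $A\cup\{k\}$ is within $1/s+b+Q(Bb)$ of $F(-\infty,e]$, by monotonicity and goodness. As $1/s\le b$, we get $|\bar w_1-w_\tau(F)|\le CQ(b)$. For the response, (S2) gives
$$
|\bar w_2-w_\tau(\nu_A)|\le1/s+\tfrac2\gamma\{Q(Cb)+n^{-1/3}\}\le CQ(b).
$$

Let $\xi^\circ$ be the right side of (S4) with $\theta,\bar w_1,\bar w_2$ replaced by $\theta^\circ,w_\tau(F),w_\tau(\nu_A)$. Then $\|\xi-\xi^\circ\|\le CQ(b)W$. For $b_0$ small, the mean value theorem yields
$$
\Delta_j=\nabla\Psi(\theta^\circ)\cdot\xi^\circ+O(Q(b)W).
$$
At $\theta^\circ$ we have $(\bar\rho,a_1,a_2)=(\rho_j,e,a_\tau(\nu_A))$. The derivatives of these three quantities along $\xi^\circ$ are
$$
xv-\tfrac{\rho_j}2(x^2+v^2),\qquad h(x;F),\qquad h(y;\nu_A).
$$
The first is the classical influence function of a correlation (Devlin et al., 1975). The chain rule now gives $\nabla\Psi(\theta^\circ)\cdot\xi^\circ=I_j$. ∎

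Write $|z|_*^2=p^{-1}\sum_jz_j^2$, and let $\zeta(A)$ be the fraction of columns that are not good for $A$. For $n^{-1/3}\le b\le b_0$ and $1\le H\le bs$, on $E_n$,
$$
|\Delta-I|_*^2\le CH^2\{Q(b)^2+\zeta(A)\}+\frac Cp\sum_jW_j^2\mathbb 1(W_j>H)+Cn^2\zeta'.
\tag{S5}
$$
To see this, use Lemma 1(ii) for regular good columns with $W_j\le H$. Use Lemma 1(i) and (S3) for the other regular columns. Use $|\Delta_j|\le2n$ and (S3) for irregular columns.

### S3 Proof of Theorem 1

The next lemma replaces a union bound over subsets. Zhao et al. (2013, 2019) control the corresponding terms at $\tau=1/2$, and inner products between rows already appear in the first of these papers. We use the same device for transformed rows and arbitrary weights.

**Lemma 2.** *Let $F(f)=0$ and $F(f^2)<\infty$. Let $n\varepsilon(f)$ be the largest eigenvalue of the $n\times n$ matrix $\Gamma_{ii'}=p^{-1}\sum_jf(X_{ij})f(X_{i'j})$. For all real $c_1,\dots,c_n$, which may depend on the data,*
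$$
\frac1p\sum_j\Big(\sum_ic_if(X_{ij})\Big)^2\le n\varepsilon(f)\sum_ic_i^2.
$$
*Moreover, $\mathbb E\varepsilon(f)\le\delta_nF(f^2)+n^{-1/2}+F(f^2\mathbb 1(|f|>n^{1/4}))$.*

*Proof.* The left side of the first claim is $\boldsymbol c^{\mathsf T}\Gamma\boldsymbol c$. For $i\ne i'$, independence of the rows gives
$$
\mathbb E\Gamma_{ii'}^2=p^{-2}\sum_{j,j'}\operatorname{Cov}(f(X_{1j}),f(X_{1j'}))^2\le\delta_n^2F(f^2)^2.
$$
So the off-diagonal part of $\Gamma$ has expected Frobenius norm at most $n\delta_nF(f^2)$. The diagonal part has operator norm at most
$$
n^{1/2}+p^{-1}\sum_{i,j}f(X_{ij})^2\mathbb 1(|f(X_{ij})|>n^{1/4}).
$$
Take expectations, add the two bounds and divide by $n$. ∎

Take $\rho_j=0$ for all $j$. Apply Lemma 2 with $c_i=\mathbb 1(i\in A)/s$, and also, for $f(x)=x$, with $c_i=Y_i\mathbb 1(i\in A)/s$. In both cases $n\sum_ic_i^2\le C$ on $E_n$. Markov's inequality over the columns gives, on $E_n$,
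$$
\max_A\zeta(A)\le Cb^{-2}\sum_{f\in\mathcal F_b}\varepsilon(f).
\tag{S6}
$$

Next, write $h=h(\cdot\,;F)$. As a function of $x$, $I^2$ is a linear combination of $1,x,h,x^2,xh,h^2$, with coefficients bounded by $C(1+Y_k^2)^2$. Hence, on $E_n$,
$$
\max_A\big||I|_*^2-G(Y_k;\nu_A)\big|\le C(1+Y_k^2)^2D_k,\qquad D_k=\max_{f\in\{x,h,x^2,xh,h^2\}}\Big|\frac1p\sum_jf(X_{kj})-F(f)\Big|.
\tag{S7}
$$

**Part (a).** For fixed $b$, (S6) and Lemma 2 give $\max_A\zeta(A)=o_P(1)$. When $1+Y_k^2\le H/2$, the middle term of (S5) is at most
$$
Cp^{-1}\sum_jX_{kj}^4\mathbb 1(X_{kj}^2>H/2).
\tag{S8}
$$
The expectation of (S8) does not depend on $n$ and tends to zero as $H\to\infty$. In (S5), let $n\to\infty$, then $b\to0$, then $H\to\infty$. This gives $\max_A|\Delta-I|_*=o_P(1)$.

For bounded $f$, the variance of $p^{-1}\sum_jf(X_{kj})$ is at most $F(f^2)p^{-2}\sum_{j,j'} R^*_{jj'}\le F(f^2)\delta_n$. The five functions in (S7) are integrable, so truncation gives $D_k=o_P(1)$. Finally, $\max_AG(Y_k;\nu_A)=O_P(1)$ by (S3). Since $T_\tau(k,A)=|\Delta|_*^2$, part (a) follows.

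**Part (b).** With probability tending to one, $\max_kY_k^2\le3L$. Put $\varepsilon_n=\delta_n+n^{-1/2}$, $b=\varepsilon_n^{1/4}$ and $H=20L$. Lemma 2 gives $\mathbb E\varepsilon(f)\le C\varepsilon_n$ for $f\in\mathcal F_b$, so $\max_A\zeta(A)=O_P(\varepsilon_n^{1/2})$. The sum of (S8) over $k$ has expectation $O(n^{-3})$. Thus (S5) gives
$$
\max_{k,A}|\Delta-I|_*=O_P(L\varepsilon_n^{1/4}).
$$

To bound $D_k$, clip the argument of each $f$ at $\pm\sqrt{10L}$. The resulting error, summed over $k$, has expectation $O(n^{-3})$. The clipped function is $CL^{3/2}$-Lipschitz. Write the standardized row $k$ as $\boldsymbol R^{1/2}\boldsymbol z$, with $\boldsymbol z$ standard normal. Since $\lambda_{\max}(\boldsymbol R)/p\le\delta_n$, the clipped average is $CL^{3/2}\delta_n^{1/2}$-Lipschitz in $\boldsymbol z$. Gaussian concentration and a union bound give $\max_kD_k=O_P(L^2\varepsilon_n^{1/2})$.

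So the bound in (S7) is $O_P(L^4\varepsilon_n^{1/2})=o_P(1)$, uniformly in $k$. In particular, $\max_{k,A}|I|_*=O_P(L)$. It follows that
$$
\max_{k,A}\big||\Delta|_*^2-|I|_*^2\big|=O_P(L^2\varepsilon_n^{1/4})=o_P(1).
$$
This proves part (b). ∎

### S4 Proof of Theorem 2

**Lemma 3.** *Assume D1 and D3 with $\gamma<1$, and let $(\log m)/n\to\kappa$. The Hausdorff distance between $\{\vartheta(\nu_{A_r}):r\le m\}$ and $\vartheta(\mathcal N_\kappa)$ tends to zero in probability, where $\vartheta$ now includes all $q$ levels. For $\kappa=0$, this holds for any subsets independent of the data, and also for $\gamma=1$, with $\mathcal N_0=\{\nu_0\}$.*

*Proof.* We first show, by the method of types, that $\{\nu_{A_r}\}$ approaches $\mathcal N_\kappa$ in the Hausdorff distance induced by $d_K$. If $\gamma=1$, every $\nu_A$ is within $(n-s)/s$ of the full empirical law, and this is immediate. Assume $\gamma<1$.

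Partition $\mathbb R$ into intervals $J_1,\dots,J_M$ of $\nu_0$-mass $1/M$. Let $N_i$ count the responses in $J_i$, leaving out $Y_k$. We work on the event $\max_i|N_i/n-1/M|\le n^{-1/3}$, whose probability tends to one. For a subset $A$ with $s_i$ responses in $J_i$, put $\hat u_i(A)=s_i/N_i$. For $\nu\in\mathcal N_\kappa$, put $u_i(\nu)=\gamma M\nu(J_i)$. The image of $\mathcal N_\kappa$ under this map is
$$
U=\Big\{u\in[0,1]^M:\ \frac1M\sum_iu_i=\gamma,\ \ \mathcal J(u):=\frac1M\sum_i\mathrm{kl}(u_i)\le\kappa\Big\}.
$$
One inclusion is Jensen's inequality, and the other follows by taking step densities. Comparing distribution functions at the endpoints of the cells gives
$$
d_K(\nu_A,\nu)\le\gamma^{-1}\|\hat u(A)-u(\nu)\|_\infty+(\gamma M)^{-1}+o(1).
$$
As $M$ is arbitrary, it suffices to show that $\{\hat u(A_r)\}$ converges to $U$ for each fixed $M$.

Given $(N_i)$, the counts of any subset independent of the data are multivariate hypergeometric, by exchangeability. By Stirling's formula, each feasible count vector has probability
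$$
\prod_i\binom{N_i}{s_i}\Big/\binom{n-1}{s}=\exp\{-n\mathcal J(\hat u)+o(n)\},
$$
uniformly over the at most $(n+1)^M$ such vectors. For each $\eta>0$, a union bound shows that all $m$ subsets satisfy $\mathcal J(\hat u)\le\kappa+\eta$ with probability tending to one. (For $\kappa=\infty$ there is nothing to check.) Also, $M^{-1}\sum_i\hat u_i\to\gamma$ uniformly. By compactness, $\max_r\operatorname{dist}(\hat u(A_r),U)=o_P(1)$. This settles $\kappa=0$, where $U$ is a single point.

Let $\kappa>0$, $u\in U$ and $0<t<1$. By convexity, $u'=(1-t)u+t\gamma\boldsymbol 1$ has $\mathcal J(u')<\kappa$. Rounding gives feasible count vectors with $\hat u\to u'$, and $m$ times their probability tends to infinity. The subsets are independent given the data, so one of them has these counts with probability tending to one. Applying this to a finite net of $U$, with $t$ small, proves the convergence to $U$.

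It remains to pass from $d_K$ to $\vartheta$. Every $\nu_A$ is at most $2/\gamma$ times the full empirical law, and every $\nu\in\mathcal N_\kappa$ is at most $\nu_0/\gamma$. Hence the integrals of $y^2\mathbb 1(|y|>K)$ under all these laws are uniformly small in probability for large $K$. Consider pairs $(\nu_A,\nu)$ whose distance $d_K$ is uniformly $o_P(1)$. By truncation, their integrals of $y$, $y^2$ and $\ell(y-\mu_\tau(\nu))$ differ by $o_P(1)$ uniformly. By (S1), so do their expectiles. So do their values of $w_\tau$, because $\nu(J)\le Q(|J|)/\gamma$. ∎

By Theorem 1(a), $T_{\max,k}=\max_rG_+(Y_k;\nu_{A_r})+o_P(1)$ and $T_{\min,k}=\min_rG_-(Y_k;\nu_{A_r})+o_P(1)$. By (S3), $G_\pm(Y_k;\cdot)$ is Lipschitz in $\vartheta$ with constant $C(1+Y_k^4)=O_P(1)$. Lemma 3 now gives Theorem 2. ∎

### S5 Proof of Corollary 1

In this section and the next, $F=\nu_0=N(0,1)$. Write $h=h_\tau(\cdot\,;\nu_0)$ and $w=w_\tau(\nu_0)$. We have $\mathbb Eh(Z)=0$ and $h'(z)=\psi(z-e)/w-1-ez$. Also $\mathbb E\psi(Z-e)=w$ and $\mathbb EZ\psi(Z-e)=ew$. Gaussian integration by parts gives
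$$
\mathbb EZh(Z)=\mathbb Eh'(Z)=0,\qquad\mathbb E(Z^2-1)h(Z)=\mathbb EZh'(Z)=0.
$$
The second identity shows that $\varsigma^2\ge\operatorname{Var}(Z^2)=2$. The first reduces (2) to
$$
G_\tau(y;\nu)=\frac1{(1+e^2)(1+a^2)}\Big\{v^2+\frac{a^2\,\mathbb Eh(Z)^2}{(1+e^2)^2}+\frac{e^2h_\tau(y;\nu)^2}{(1+a^2)^2}\Big\},
\tag{S9}
$$
and (3) follows. Let $d=4$ if some level differs from $1/2$, and $d=2$ otherwise.

**Lemma 4.** *Let $\eta=\eta(\nu)$ be the largest of $d_K(\nu,\nu_0)$, $|\nu(y)|$, $|\nu(y^2-1)|$ and the numbers $|\nu(\ell_{\tau_l}(\cdot-e_l))|$. For small $\eta$, uniformly in $y$,*
$$
G_+(y;\nu)=g_+(y)\Big\{1+\frac d2\,\nu(\varphi)\Big\}+O\big(\eta(1+|y|)^{d-1}+\eta^2(1+|y|)^d\big).
$$

*Proof.* By (S1), $\mu_\tau(\nu)-e=O(\eta)$ at each level. Hence both $\bar w$ and $w_\tau(\nu)$ equal $w+O(\eta)$, and $\vartheta(\nu)-\vartheta(\nu_0)=O(\eta)$. Using (S1) again gives $\mu_\tau(\nu)-e=\nu(\ell(\cdot-e))/w+O(\eta^2)$. Therefore
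$$
a_\tau(\nu)=e+\nu(h)+O(\eta^2),\qquad\sigma(\nu)^2=1+\nu(y^2-1)+O(\eta^2).
$$
By (S9), $G_+(y;\nu)$ equals $c(\nu)y^d$ plus a remainder. Both the remainder and its Lipschitz constant in $\vartheta$ are $O((1+|y|)^{d-1})$. The leading coefficient is $c(\nu)=q/\sigma(\nu)^2$ when $d=2$, and
$$
c(\nu)=\sum_l\frac{e_l^2\,a_{\tau_l}(\nu)^2}{4\sigma(\nu)^4(1+e_l^2)(1+a_{\tau_l}(\nu)^2)^3}\qquad\text{when }d=4.
$$
The logarithmic derivative of $a^2/(1+a^2)^3$ is $2(1-2a^2)/\{a(1+a^2)\}$. In both cases, then,
$$
c(\nu)/c(\nu_0)=1+\tfrac d2\,\nu(\varphi)+O(\eta^2).
$$
Since $\nu(\varphi)=O(\eta)$ and $c(\nu_0)y^d=g_+(y)+O((1+|y|)^{d-1})$, the lemma follows. ∎

For (i), the limit is at least $g_+(Z)$, because $\nu_0\in\mathcal N_\kappa$. At a level $\tau\ne1/2$ we have $e\ne0$, and $h$ grows quadratically. So (3) is bounded below by a positive constant.

For (ii), the limit is at most $g_-(Z)\le Z^2$. By Section 3, $g_{3/4}(1)<1$, so the inequality is strict for $Z$ in a neighbourhood of 1.

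For (iii), only $\kappa>0$ needs proof. Choose a bounded $f$ with $\nu_0(f)=0$ and $\nu_0(f\varphi)>0$, and let $d\nu_t=(1+tf)\,d\nu_0$. For small $t>0$, we have $\nu_t\in\mathcal N_\kappa$ and $\eta(\nu_t)=O(t)$. Lemma 4 gives
$$
\liminf_{|y|\to\infty}\frac{G_+(y;\nu_t)}{g_+(y)}\ge1+\frac d2\,t\,\nu_0(f\varphi)-O(t^2)>1.
$$
The limit in Theorem 2 is thus always at least $g_+(Z)$, and strictly larger with positive probability. Its law is therefore different. ∎

### S6 Proof of Theorem 3

We use Theorem 1.1 of Hu, Robinson and Wang (2007). Let $S$ be the sum of a simple random sample of size $s$ from $N$ numbers $z_i$ with mean $\bar z$, variance $\sigma_z^2>0$ and standardized third absolute moment $\beta_3$. Put $\omega^2=s(1-s/N)$. There is an absolute constant $C_0$ such that
$$
\Big|\log\frac{\mathbb P(S-s\bar z\ge t\sigma_z\omega)}{\mathbb P(Z\ge t)}\Big|\le\frac{C_0(1+t)^3\beta_3}{\omega}\qquad\text{for }0\le t\le\frac{\omega\sigma_z}{C_0\max_i|z_i-\bar z|}.
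\tag{S10}
$$

**Lemma 5.** *Let $\lambda<\infty$. Suppose that $|f(y)|\le C(1+y^2)$, $\nu_0(f)=0$ and $\nu_0(f^2)=\sigma_f^2>0$. Then*
$$
\max_k\Big|L\max_{r\le m}\nu_{A_r}(f)-\sigma_f\Lambda\Big|=o_P(1),
$$
*where the $A_r$ are the subsets drawn for $k$.*

*Proof.* Let $\tilde f=f\mathbb 1(|f|\le\sqrt L)$. For every $A$, we have $|\nu_A(f-\tilde f)|\le s^{-1}\sum_{i\le n}|f-\tilde f|(Y_i)$. This bound has expectation $O(\exp(-c\sqrt L))=o(1/L)$, so we may replace $f$ by $\tilde f$.

Consider the populations $\{\tilde f(Y_i):i\ne k\}$. On events of probability tending to one, and uniformly in $k$, they have mean $o(1/L)$, variance $\sigma_f^2+o(1)$, bounded $\beta_3$, and deviations at most $2\sqrt L$. Condition on such responses and fix $x>0$.

The event $\nu_{A_1}(\tilde f)\ge x/L$ corresponds in (S10) to
$$
t\sim\frac{x}{\sigma_fL}\sqrt{\frac{n\gamma}{1-\gamma}}.
$$
This is within the permitted range, which has order at least $\sqrt{n/L}$. The error in (S10) is $O(n/L^3)$. So, uniformly in $k$, the conditional probability of the event is
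$$
P_x=\exp\Big\{-\frac n{L^2}\Big(\frac{\gamma x^2}{2(1-\gamma)\sigma_f^2}+o(1)\Big)\Big\}.
$$
Recall that $m=\exp\{(\lambda+o(1))n/L^2\}$. If $x>\sigma_f\Lambda$, then $nmP_x\to0$. If $0<x<\sigma_f\Lambda$, then $n(1-P_x)^m\le n\exp(-mP_x)\to0$. Union bounds over $k$ prove the lemma for $\lambda>0$. For $\lambda=0$, apply the upper bound to both $f$ and $-f$. ∎

**Part (a).** Let $\lambda<\infty$. Unconditionally, each $\nu_{A_r}$ is the empirical law of $s$ independent standard normal variables. The Bernstein and DKW inequalities give, for fixed $K$ and large $n$,
$$
\mathbb P(\eta(\nu_{A_r})>K/L)\le C\exp(-cK^2n/L^2).
$$
There are at most $\exp\{(\lambda+1)n/L^2\}$ pairs $(k,r)$. So, for a large $K$, all of them satisfy $\eta(\nu_{A_r})\le K/L$ with probability tending to one. Combine this with $\max_kY_k^2\le3L$, Theorem 1(b), and Lemmas 4 and 5. Uniformly in $k$,
$$
T_{\max,k}=g_+(Y_k)\Big(1+\frac{d\,\varsigma\Lambda}{2L}\Big)+o_P(L^{d/2-1}).
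\tag{S11}
$$

Near each of $\pm\infty$, the function $g_+$ is a polynomial with leading term $c(\nu_0)y^d$. For large $t$, the set $\{g_+>t\}$ is therefore the complement of an interval $[-z_1(t),z_2(t)]$. Here $z_i(t)\sim(t/c(\nu_0))^{1/d}$ and $tz_i'(t)/z_i(t)\to1/d$.

At $t=t_n^+$ the two tails have total probability $\alpha/n$. Hence $z_i^2\sim2L$ for both $i$, and $t_n^+\asymp L^{d/2}$. For fixed real $x$, dividing $t_n^+$ by $1+xd/(2L)$ lowers each $z_i^2/2$ by $x+o(1)$. Mills' ratio gives
$$
n\,\mathbb P\Big\{g_+(Z)\Big(1+\frac{xd}{2L}\Big)>t_n^+\Big\}\to\alpha\exp(x).
$$
The number $N(x)$ of indices $k$ with $g_+(Y_k)\{1+xd/(2L)\}>t_n^+$ is binomial, so it converges to $\mathrm{Poisson}(\alpha\exp(x))$.

The error in (S11) is $o_P(t_n^+/L)$. For each $\epsilon>0$, with probability tending to one,
$$
N(\varsigma\Lambda-\epsilon)\le N_+\le N(\varsigma\Lambda+\epsilon).
$$
Letting $\epsilon\to0$ proves (a) for finite $\lambda$. The count $N_+$ is nondecreasing in $m$. So the case $\lambda=\infty$ follows by keeping only the first $\lceil\exp(\lambda'n/L^2)\rceil$ subsets and letting $\lambda'\to\infty$.

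**Part (b).** Let $\lambda<\infty$, and work on the event that every $\eta(\nu_{A_r})$ is at most $K/L$. By (S9), $G_\tau(y;\nu_{A_r})\ge cy^4-C$ at each level $\tau\ne1/2$. Hence there is a constant $y_0$ such that $G_-=G_{1/2}$ for $|y|\ge y_0$, both at these laws and at $\nu_0$. In particular, $t_n^-$ is eventually the upper $\alpha/n$ quantile of $Z^2$.

By Theorem 1(b), with probability tending to one no observation with $|Y_k|<y_0$ is flagged. For the others, apply Lemma 4 with the single level $1/2$, and Lemma 5 with $f=y^2-1$. Uniformly over these $k$,
$$
T_{\min,k}=Y_k^2\Big(1-\frac{\sqrt2\,\Lambda}L\Big)+o_P(1).
$$
The argument of part (a), with $d=2$, gives the Poisson limit. The count $N_-$ is nonincreasing in $m$, which settles $\lambda=\infty$.

**Part (c).** Using only the first subset, (S11) with $\Lambda=0$ and $d=4$ gives $T_{\max,k}\ge g_+(Y_k)-o_P(L)$, uniformly in $k$. The $\chi^2(q)$ cutoff is eventually below $3L$, and $g_+(y)\ge cy^4-C$. For a large constant $K$, every observation with $|Y_k|\ge KL^{1/4}$ is therefore flagged, with probability tending to one. The number of these observations is binomial with mean $n\exp\{-O(\sqrt L)\}$, so it is $n^{1-o_P(1)}$. ∎

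### S7 Proofs of the propositions

**Proposition 1.** Use (S5) with $\rho_j=\mathbb EX_{1j}Y_1$ and with $b$ fixed. Its derivation did not use D2.

The variables $f(X_{ij})$, for $f\in\mathcal F_b$, and $X_{ij}Y_i-\rho_j$ are centred. They are uniformly integrable over $j$ and $n$, since $|X_{ij}Y_i|\le(X_{ij}^2+Y_i^2)/2$. Given $\epsilon>0$, write each as $V_i'+V_i''$, where $V_i'$ is centred, $|V_i'|\le K=K(\epsilon)$ and $\mathbb E|V_i''|\le\epsilon$. Hoeffding's inequality gives
$$
\mathbb P\Big(\max_r\Big|\frac1s\sum_{i\in A_r}V_i'\Big|>\frac b4\Big)\le2m\exp\Big(-\frac{sb^2}{32K^2}\Big)\to0.
$$
Every subset average of $V''$ is bounded in absolute value by $s^{-1}\sum_{i\le n}|V_i''|$, whose expectation is at most $2\epsilon/\gamma$. Also, $\max_r|\sigma(\nu_{A_r})-1|=o_P(1)$ by Lemma 3.

As $\epsilon$ is arbitrary, the probability that column $j$ fails to be good for some $A_r$ tends to zero, uniformly in $j$. Thus $\max_r\zeta(A_r)=o_P(1)$. As in Theorem 1(a), (S5) gives $\max_r|\Delta-I|_*=o_P(1)$. Since $|W|_*=O_P(1)$, (S3) and Lemma 3 allow us to replace $\nu_{A_r}$ by $\nu_0$ and to pass to squared norms. ∎

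**Proposition 2.** Let $\tilde X_{ij}$ and $\tilde Y_i$ be the values standardized on the full sample, so that $\sum_i\tilde X_{ij}^2=\sum_i\tilde Y_i^2=n$. Now
$$
\Delta_j=\tilde X_{kj}\tilde Y_k-\frac1s\sum_{i\in A}\tilde X_{ij}\tilde Y_i.
$$
By the Cauchy–Schwarz inequality, the second term is at most $n/s$ in absolute value, and $|\Delta_j|\le2n$.

The asymmetric variance is the ordinary variance plus the squared distance between the mean and the expectile. So (S2) gives $|\tilde X_{kj}|\le C(1+|X_{kj}|)$ for regular columns, and the same bound for $\tilde Y_k$ on $E_n$. Hence Lemma 1(i) holds for this variant.

Fix $b$ and take $\rho_j=0$. Add to the definition of a good column that its full-sample averages of the functions in $\mathcal F_b$ are at most $b$ in absolute value. The bound (S6) persists, by Lemma 2 with $c_i=1/n$. For a good column, the full-sample expectile and asymmetric variance are $e+O(b)$ and $1+e^2+O(b)$. With probability tending to one, those of the response are within $b$ of $a$ and $1+a^2$. Moreover, on $E_n$,
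$$
\frac1s\sum_{i\in A}(X_{ij}-e)(Y_i-a)=-e\{\mu(\nu_A)-a\}+O(b).
$$
Consequently,
$$
\Delta_j=\frac{X_{kj}(Y_k-a)-e\{Y_k-\mu(\nu_A)\}}{\sqrt{(1+e^2)(1+a^2)}}+O(bW_j).
$$
This replaces Lemma 1(ii). The leading term satisfies (S3), and the integral of its square with respect to $F$ is $G^\circ_\tau(Y_k;\nu_A)$. The proofs of Theorems 1(a) and 2 now apply with this term in place of $I_j$. ∎
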